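\documentclass[a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A Short Convergence Proof for Sensor Deployment in Network-like Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of
Greco, Gaeta and Piccoli for the discrete-time gradient ascent of sensors over
a collapsed network. The step is chosen so that the gain in the objective lies
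between the squared displacement and half of it. The lower bound gives
monotonicity and boundedness. The upper bound makes every non-critical point
repel the iterates. No tracking of changes of Voronoi cell, second derivative,
lower bound on the step-sizes or invariance principle is needed. The proof
covers performance functions with nonzero slope at the origin, for which the
step-size bound used in the original proof can fail. A second short argument,
with individual step-sizes, treats sensors constrained to the network.
\end{abstract}

\section{Introduction}

Consider a team of mobile sensors watching the corridors of a terminal or the
branches of a river. Each location is served by its nearest sensor, and the
service gets worse with distance. A natural strategy is to let every sensor
move in the direction that most improves the service of its own locations.

The objective of this strategy is nonsmooth for two reasons. A location can be
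equidistant from two sensors, and a sensor can sit on a location, where the
distance has a conical singularity. A convergence proof has to deal with both.

\subsection{Locational Optimization and Smooth Costs}

The first difficulty has a classical remedy, found in Lloyd's algorithm
(\cite{Lloyd}): after the sensors have moved, reallocating the locations can
only help. Gradient versions for planar densities are studied in
\cite{CMKB,CMB}. For finitely many demand points and costs with a Lipschitz
gradient, this remedy and the descent lemma give a quick convergence argument.
It appears in \cite{Armacki} for clustering and, in greater generality, in
\cite{Aragon,Kanzow} for upper-$C^{2}$ functions. The hypotheses of these
three papers exclude the conical singularity.

\subsection{Nonsmooth Costs and Step-size Rules}

At a kink of this second kind, a gradient method with a standard line search
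can stall at a non-critical point (\cite{AslOverton}). For one facility with
linear cost, Kuhn \cite{Kuhn} showed that non-optimal demand points repel
Weiszfeld's iteration. For several facilities, location-allocation and
proximal algorithms are analyzed in \cite{LongNam}. Subgradient methods with
prescribed non-summable steps apply more widely, but they are not monotone.
From their theory we borrow the expansion of Mifflin and Norkin
(\cite{Mifflin,Norkin}), in which the gradient is taken at the moving point,
and the idea of arguing locally at a non-critical limit point
(\cite{ErmolievNorkin}; see also \cite{Chzhen}).

Our step-size rule, and the intermediate value argument showing that it can be
met, come from the discrete gradient methods of Riis, Ehrhardt, Quispel and
Sch\"{o}nlieb \cite{Riis}. Their convergence theorems need search directions
that are dense in the sphere, so they do not apply to a gradient iteration.

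\subsection{Network-like Environments and Paper Contributions}

Greco, Gaeta and Piccoli \cite{GGP} collapse a planar network to finitely many
weighted barycenters and break ties between sensors lexicographically. Their
main convergence result, \cite[Theorem 10]{GGP}, states that for suitable
step-sizes the gradient ascent is bounded, is monotone and approaches the
critical points. The performance function $f$ is assumed to have locally
bounded second derivatives. The proof expands the cost of each cell, follows
the barycenters that change cell, asserts a positive lower bound on the
step-sizes, and concludes by \cite[Proposition 3.4]{CMB}, which rests on an
invariance principle.

We replace these steps by two first-order expansions and one auxiliary
function, of the type used in Chetaev's instability theorem. The contribution
is the observation that an \emph{upper} bound on the gain makes this function
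increase near a non-critical point. Only $f\in C^{1}$ is needed, and no
convergence theorem is quoted.

If $f'(0)=0$ there is no conical singularity, and the descent lemma argument
recalled above also applies. However, the theorem does not assume $f'(0)=0$,
and the function simulated in \cite{GGP} has $f'(0)<0$. In that case both the
descent lemma and the lower bound on the step-sizes can fail. Our argument
treats the two cases at once.

Section \ref{sec:prelim} fixes the notation and section \ref{sec:plane} proves
the theorem. Section \ref{sec:net}, which is independent of it, treats the two
variants with sensors on the network. Section \ref{sec:case} contains two
examples, and section \ref{sec:concl} concludes.

\section{Preliminaries and Problem Formulation\label{sec:prelim}}

\begin{definition}
A network $\cN\subset\R^{2}$ is a finite union of segments with disjoint
relative interiors. Their endpoints are the vertices. A collapsed network is a
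nonempty finite set $\cC\subset\cN$ of barycenters $b$, with weights
$\phi_{b}>0$.
\end{definition}

The demand is a finite measure $\mu$ on a set $Q$. For a collapsed network,
$Q=\cC$ and $\mu(\{b\})=\phi_{b}$. For a full network, $Q=\cN$ and $\mu$ has a
bounded density with respect to arc length. The \emph{performance function}
$f:[0,\infty)\to\R$ is non-increasing and continuously differentiable
throughout. For $m$ sensors at $\cP=(p_{1},\ldots,p_{m})\in\R^{2m}$, the
\emph{multi-center function} is
\[
\cH(\cP)=\int_{Q}\max_{i}f(\|q-p_{i}\|)\,d\mu(q).
\]
It is locally Lipschitz and bounded above by $f(0)\mu(Q)$.

\begin{definition}
The lexicographic Voronoi cell $V_{i}(\cP)$ consists of the points $q\in Q$
for which $i$ is the smallest index minimizing $\|q-p_{i}\|$. Its cost is
\[
F_{i}^{\cP}(p)=\int_{V_{i}(\cP)}f(\|q-p\|)\,d\mu(q),\qquad p\in\R^{2}.
\]
\end{definition}

The cells partition $Q$, and a maximum dominates each of its terms. Hence we
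have Lloyd's inequality
\begin{equation}
\cH(\cP')\geq\sum_{i}F_{i}^{\cP}(p_{i}')\quad\text{for all }\cP',
\text{ with equality at }\cP'=\cP. \label{eq:lloyd}
\end{equation}

Critical points are not formally defined in \cite{GGP}. We use the standard
notion for locally Lipschitz functions (\cite{Clarke}).

\begin{definition}
\label{def:crit}A point $\cZ\in\R^{2m}$ is critical for $\cH$ if, for every
$v\in\R^{2m}$,
\[
\cH^{\circ}(\cZ;v)\triangleq\limsup_{\cP\to\cZ,\ t\downarrow0}
\frac{\cH(\cP+tv)-\cH(\cP)}{t}\geq0.
\]
\end{definition}

Where $\cH$ is $C^{1}$ this means $\nabla\cH(\cZ)=0$. Section \ref{sec:case}
shows that a generalized notion is unavoidable at the other points.

\section{Deployment over a Collapsed Network\label{sec:plane}}

In this section $Q=\cC$ and the sensors move in $\R^{2}$. Put
$g_{b}(p)=\phi_{b}f(\|b-p\|)$. The \emph{lexicographic gradient} has
components
\[
\left(\nabla_{l}\cH(\cP)\right)_{i}=\nabla F_{i}^{\cP}(p_{i})
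=\sum_{b\in V_{i}(\cP)}\nabla g_{b}(p_{i}).
\]
Let $\Omega$ be the set on which the sums are defined. If $f'(0)=0$, then
$\Omega=\R^{2m}$. Otherwise $\Omega$ consists of the configurations with no
sensor on a barycenter. Ties and coincident sensors are allowed.

\begin{lemma}
\label{lem:exp}Let $v,\cZ\in\R^{2m}$. Then

\begin{description}
\item[a)] $\cH(\cP+tv)\geq\cH(\cP)+t\,\nabla_{l}\cH(\cP)\cdot v+o(t)$ as
$t\downarrow0$, for each $\cP\in\Omega$;

\item[b)] $\nabla_{l}\cH(\cP)\cdot(\cP-\cZ)=\cH(\cP)-\cH(\cZ)+o(\|\cP-\cZ\|)$
as $\cP\to\cZ$ in $\Omega$.
\end{description}
\end{lemma}

\begin{proof}
For a), expand the right-hand side of (\ref{eq:lloyd}) at $\cP$.

For b), let $\cP$ be so close to $\cZ$ that the finitely many strict
inequalities $\|b-z_{j}\|<\|b-z_{i}\|$ persist. Then $b\in V_{i}(\cP)$ implies
that $z_{i}$ is a sensor of $\cZ$ nearest to $b$, so
\[
\cH(\cP)-\cH(\cZ)=\sum_{i}\sum_{b\in V_{i}(\cP)}
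\left(g_{b}(p_{i})-g_{b}(z_{i})\right).
\]
It remains to see that $g_{b}(p)-g_{b}(z)-\nabla g_{b}(p)\cdot(p-z)=o(r)$ as
$r=\|p-z\|\to0$. If $z\neq b$, this holds because $g_{b}$ is $C^{1}$ near $z$.
If $z=b$, the expression equals $\phi_{b}(f(r)-f(0)-rf'(r))=o(r)$.
\end{proof}

\medskip

The next theorem is \cite[Theorem 10]{GGP}, without the hypothesis on the
second derivatives of $f$.

\begin{theorem}
\label{th:main}For every $\cP^{(0)}\in\Omega$ there are step-sizes
$\delta_{k}>0$ such that the evolution
\[
\cP^{(k+1)}=\cP^{(k)}+\delta_{k}\nabla_{l}\cH(\cP^{(k)})
\]
stays in a bounded subset of $\Omega$ and

\begin{description}
\item[i)] the sequence $\cH(\cP^{(k)})$ is nondecreasing;

\item[ii)] the distance from $\cP^{(k)}$ to the set of critical points of
$\cH$ tends to zero.
\end{description}
\end{theorem}

\begin{proof}
Write $G_{k}=\nabla_{l}\cH(\cP^{(k)})$ and $h_{k}=\delta_{k}\|G_{k}\|$. Take
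any $\delta_{k}>0$ such that $\cP^{(k+1)}\in\Omega$ and
\begin{equation}
\tfrac{1}{2}h_{k}^{2}\leq\cH(\cP^{(k+1)})-\cH(\cP^{(k)})\leq h_{k}^{2}.
\label{eq:rule}
\end{equation}
If $G_{k}=0$, every $\delta_{k}$ will do. Otherwise, the ratio of the gain to
$h_{k}^{2}$ is continuous in $\delta_{k}$. It tends to $+\infty$ as
$\delta_{k}\downarrow0$ by Lemma \ref{lem:exp} a), and it is below $\frac12$
for large $\delta_{k}$ because $\cH$ is bounded above. So (\ref{eq:rule})
holds on an open interval of step-sizes, of which only finitely many lead out
of $\Omega$.

\smallskip\emph{The lower bound in (\ref{eq:rule})} gives i) and
$\sum_{k}h_{k}^{2}<\infty$. Let $K$ be the convex hull of $\cC$, and let $y$
be the point of $K$ nearest to $p=p_{i}^{(k)}$. Each $\nabla g_{b}(p)$ is a
nonnegative multiple of $b-p$, and $(b-p)\cdot(p-y)\leq0$. Therefore
\[
\dist(p_{i}^{(k+1)},K)^{2}\leq\|p_{i}^{(k+1)}-y\|^{2}
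\leq\dist(p_{i}^{(k)},K)^{2}+h_{k}^{2},
\]
and the evolution is bounded. For ii) it now suffices to show that every limit
point $\cZ$ is critical.

\smallskip\emph{The upper bound in (\ref{eq:rule})} does this. Put
\[
x_{k}=\cP^{(k)}-\cZ,\qquad e_{k}=\cH(\cZ)-\cH(\cP^{(k)}),\qquad
W_{k}=\sqrt{\|x_{k}\|^{2}+e_{k}},
\]
noting that $e_{k}\downarrow0$ by i). Since $e_{k}-e_{k+1}\leq h_{k}^{2}$,
\begin{equation}
W_{k+1}^{2}-W_{k}^{2}=2\delta_{k}G_{k}\cdot x_{k}+h_{k}^{2}-(e_{k}-e_{k+1})
\geq2\delta_{k}G_{k}\cdot x_{k}. \label{eq:W}
\end{equation}
Suppose that $\cZ$ is not critical. Then $\cH^{\circ}(\cZ;v)<-c$ for some
$c>0$ and some $v$ with $\|v\|=\frac12$. Define
\[
U_{k}=W_{k}-v\cdot x_{k},\qquad\text{so that}\qquad
\tfrac12W_{k}\leq U_{k}\leq\tfrac32W_{k}.
\]
We have $\|x_{k}\|\leq W_{k}$ and $e_{k}\leq W_{k}^{2}$. Hence parts a) and b)
of Lemma \ref{lem:exp}, respectively, show that for some $\rho>0$
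\[
v\cdot G_{k}<-c\qquad\text{and}\qquad2G_{k}\cdot x_{k}\geq-cW_{k}
\qquad\text{whenever }U_{k}\leq\rho.
\]
For such $k$, (\ref{eq:W}) gives $W_{k+1}^{2}\geq W_{k}(W_{k}-c\delta_{k})$,
hence $W_{k+1}\geq W_{k}-c\delta_{k}$, and
\[
U_{k+1}-U_{k}\geq-c\delta_{k}-\delta_{k}\,v\cdot G_{k}>0.
\]
Moreover $U_{k+1}-U_{k}\to0$, because $h_{k}\to0$ and $e_{k}\to0$. Thus
$U_{k+1}>\min\{U_{k},\rho/2\}$ for all large $k$, which forces
$\liminf U_{k}>0$. But $U_{k}\to0$ along a subsequence converging to $\cZ$, a
contradiction.
\end{proof}

\begin{remark}
[Smooth Costs]If $f'(0)=0$ and $f''$ is locally bounded, the rule
(\ref{eq:rule}) also yields the step-size bound asserted in \cite{GGP}. In this
case the gradients $\nabla F_{i}^{\cP}$ have a common Lipschitz constant $L$ on
a disc containing all the sensors' positions. By (\ref{eq:lloyd}) the gain is
at least $(1/\delta_{k}-L/2)h_{k}^{2}$, so $\delta_{k}\geq2/(L+2)$ whenever
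$G_{k}\neq0$. Hence $G_{k}\to0$. There are finitely many allocations, so at
every limit point the gradient vanishes for some allocation of the barycenters
to nearest sensors.
\end{remark}

\begin{remark}
Two sensors at distinct positions meet for at most one value of $\delta_{k}$.
Discarding these values too, distinct sensors remain distinct.
\end{remark}

\section{Deployment with Sensors on the Network\label{sec:net}}

Now $\cP\in\cN^{m}$, and the demand is either collapsed or full. These are the
settings of \cite[Theorems 15 and 18]{GGP}. The statements there display one
step-size $\delta_{k}$, while the proofs give each sensor its own
$\delta_{k}^{i}$. We prove the form with individual step-sizes, and we allow a
sensor to wait. If the demand is collapsed and $f'(0)\neq0$, the formula of
\cite{GGP} is undefined at the barycenters. In that case we split the segments
there and count the barycenters as vertices.

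\begin{lemma}
\label{lem:equi}On each closed segment of $\cN$, the costs $F_{i}^{\cP}$ are
$C^{1}$ functions of arc length. Their derivatives form an equicontinuous
family as $i$ and $\cP$ vary.
\end{lemma}

\begin{proof}
Let $\gamma$ parameterize the segment by arc length. The function
$\psi_{t}(q)=\partial_{t}f(\|q-\gamma(t)\|)$, one-sided at the endpoints, is
bounded. It exists and is continuous in $t$ unless $f'(0)\neq0$ and
$q=\gamma(t)$ is interior to the segment. For each $t$ this exception is
$\mu$-null. By dominated convergence, the derivative of
$F_{i}^{\cP}\circ\gamma$ is $\int_{V_{i}(\cP)}\psi_{t}\,d\mu$, and
$t\mapsto\psi_{t}\in L^{1}(\mu)$ is continuous, hence uniformly continuous.
\end{proof}

\begin{definition}
Among the unit vectors along which sensor $i$ can leave $p_{i}$ on a segment,
choose $w_{i}$ maximizing the one-sided derivative of $F_{i}^{\cP}$. Let
$d_{i}$ be the positive part of this maximum, and set
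$\widetilde{D}_{i}\cH(\cP)=d_{i}w_{i}$. A point of $\cN^{m}$ is critical on
the network if it is the limit of a sequence of configurations along which
$\widetilde{D}\cH\to0$.
\end{definition}

The field $\widetilde{D}\cH$ is the directional derivative of
\cite[Definition 14]{GGP}. Where it is continuous, the critical points are
exactly its zeros.

\begin{theorem}
\label{th:net}For every $\cP^{(0)}\in\cN^{m}$ there are step-sizes
$\delta_{k}^{i}\in[0,1]$ such that the evolution
\[
p_{i}^{(k+1)}=p_{i}^{(k)}+\delta_{k}^{i}\,\widetilde{D}_{i}\cH(\cP^{(k)})
\]
stays in the compact set $\cN^{m}$ and

\begin{description}
\item[i)] the sequence $\cH(\cP^{(k)})$ is nondecreasing;

\item[ii)] the distance from $\cP^{(k)}$ to the set of points critical on the
network tends to zero.
\end{description}
\end{theorem}

\begin{proof}
In period $k$, let $s_{i}$ be the largest $s\in[0,d_{i}]$ such that the open
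segment $(p_{i},p_{i}+sw_{i})$ contains no vertex and the derivative of
$F_{i}^{\cP}$ along $w_{i}$ is at least $d_{i}/2$ on it, where
$\cP=\cP^{(k)}$. Call the period an \emph{arrival} if, for some $i$, the point
$p_{i}+s_{i}w_{i}$ is a vertex and $p_{i}$ is not. In an arrival period, reset
$s_{i}=0$ for the sensors already on vertices. Then move each sensor by
$s_{i}w_{i}$. By (\ref{eq:lloyd}),
\[
\cH(\cP^{(k+1)})-\cH(\cP^{(k)})\geq\tfrac12\sum_{i}d_{i}s_{i}
\geq\tfrac12\|\cP^{(k+1)}-\cP^{(k)}\|^{2}.
\]
This proves i) and shows that the displacements tend to zero.

Fix $\varepsilon>0$. By Lemma \ref{lem:equi} there is $\eta>0$ such that, on
any segment, the derivatives of the costs vary by at most $\varepsilon/2$ over
a distance $\eta$. Let $\ell$ be the least distance between two vertices. In a
period that is not an arrival, a sensor with $d_{i}\geq\varepsilon$ moves by
at least $\min\{\varepsilon,\eta,\ell\}$. This can happen only finitely often,
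so $\widetilde{D}\cH(\cP^{(k)})\to0$ along such periods.

Each arrival increases the number of sensors on vertices, so at most $m$
arrivals occur in a row. Since the displacements tend to zero, every limit
point is also a limit along periods that are not arrivals. It is therefore
critical on the network, and compactness gives ii).
\end{proof}

\section{Two case studies\label{sec:case}}

\subsection{A conical singularity}

Take one sensor, one barycenter of unit weight at the origin, and the function
simulated in \cite{GGP},
\[
f(x)=\tfrac12\left(1-\tanh(6x/R-3)\right),\qquad f'(0)=-\frac{3}{R\cosh^{2}3}<0.
\]
The gradient vanishes nowhere in $\Omega=\R^{2}\setminus\{0\}$. So Theorem
\ref{th:main} would be false if only zeros of $\nabla_{l}\cH$ counted as
critical. Under Definition \ref{def:crit} the only critical point is the
origin, which is the maximum.

Along any evolution in $\Omega$, assertion i) forces
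$\delta_{k}|f'(\|p^{(k)}\|)|\leq2\|p^{(k)}\|$, and assertion ii) forces
$p^{(k)}\to0$. Hence $\delta_{k}\to0$. Thus the theorem, in its full
generality, cannot be obtained from a positive lower bound on the step-sizes.

\subsection{A tie in the limit}

Take $f(x)=-x^{2}/8$, barycenters of unit weight at the points $-1,0,2$ of a
line, and two sensors starting at $-1$ and $0$. With any constant step-size
$\delta\in(0,2)$, the first sensor stays still and the second is at
$1-(1-\delta/2)^{k}$. The limit $(-1,1)$ is critical. However, the barycenter
$0$ passes to the first sensor there, and $\nabla_{l}\cH=(\frac14,\frac14)$.
So even for smooth costs and small steps, limit points need not be zeros of the
lexicographic gradient.

\section{Conclusions and Future Works\label{sec:concl}}

The convergence theorem of \cite{GGP} follows from the two-sided rule
(\ref{eq:rule}) and first-order calculus, for every non-increasing $C^{1}$
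performance function and with one step-size common to all sensors.

Both rules used here need some global information: the total gain in Theorem
\ref{th:main}, and the occurrence of an arrival in Theorem \ref{th:net}.
Equally short proofs for spatially distributed rules would be of interest. We
also leave open whether a common step-size always suffices for sensors
constrained to the network.

\begin{thebibliography}{99}

\bibitem{Aragon}F.~J. Arag\'{o}n-Artacho, R.~Campoy, P.~P\'{e}rez-Aros, and
D.~Torregrosa-Bel\'{e}n. Nonmonotone subgradient methods based on a local
descent lemma. arXiv:2510.19341.

\bibitem{Armacki}A.~Armacki, D.~Bajovic, D.~Jakovetic, and S.~Kar. Gradient
based clustering. arXiv:2202.00720.

\bibitem{AslOverton}A.~Asl and M.~L. Overton. Analysis of the gradient method
with an Armijo--Wolfe line search on a class of nonsmooth convex functions.
arXiv:1711.08517.

\bibitem{Chzhen}E.~Chzhen and S.~Schechtman. On convergence rates of
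subgradient descent on semialgebraic functions. arXiv:2604.17060.

\bibitem{Clarke}F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}.
Wiley, 1983.

\bibitem{CMB}J.~Cort\'{e}s, S.~Mart\'{\i}nez, and F.~Bullo.
Spatially-distributed coverage optimization and control with limited-range
interactions. \emph{ESAIM Control Optim. Calc. Var.}, 11:691--719, 2005.

\bibitem{CMKB}J.~Cort\'{e}s, S.~Mart\'{\i}nez, T.~Karatas, and F.~Bullo.
Coverage control for mobile sensing networks. \emph{IEEE Trans. Robot.
Autom.}, 20:243--255, 2004.

\bibitem{ErmolievNorkin}Yu.~M. Ermoliev and V.~I. Norkin. Stochastic
generalized gradient method for nonconvex nonsmooth stochastic optimization.
\emph{Cybernet. Systems Anal.}, 34:196--215, 1998.

\bibitem{GGP}L.~Greco, M.~Gaeta, and B.~Piccoli. Sensor deployment for
network-like environments. arXiv:1006.3542, 2010. Statement numbers refer to
this version.

\bibitem{Kanzow}C.~Kanzow, J.~Kr\"{u}ger, and L.~Lehmann. Projected
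subgradient methods for a class of nonsmooth and nonconvex optimization
problems. arXiv:2609.02517.

\bibitem{Kuhn}H.~W. Kuhn. A note on Fermat's problem. \emph{Math.
Programming}, 4:98--107, 1973.

\bibitem{Lloyd}S.~P. Lloyd. Least squares quantization in PCM. \emph{IEEE
Trans. Inform. Theory}, 28:129--137, 1982.

\bibitem{LongNam}V.~S.~T. Long and N.~M. Nam. Generalized multi-source Weber
problems with product constraint sets: theory and algorithms.
arXiv:2612.45787.

\bibitem{Mifflin}R.~Mifflin. Semismooth and semiconvex functions in
constrained optimization. \emph{SIAM J. Control Optim.}, 15:959--972, 1977.

\bibitem{Norkin}V.~I. Norkin. Generalized-differentiable functions.
\emph{Cybernetics}, 16:10--12, 1980.

\bibitem{Riis}E.~S. Riis, M.~J. Ehrhardt, G.~R.~W. Quispel, and C.-B.
Sch\"{o}nlieb. A geometric integration approach to nonsmooth, nonconvex
optimisation. arXiv:1807.07554.

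\end{thebibliography}

\end{document}
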